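# Multilevel Constraint Preconditioners with Uniform Eigenvalue Bounds for Half-Quadratic Restoration of Periodically Blurred Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for multiplicative half-quadratic image restoration solves a block two-by-two linear system at every step. Bai, Huang, Ng and Yang bounded the eigenvalues of this system under a constraint preconditioner, but their interval deteriorates as the regularization weights spread apart. For periodic convolution blurs, we construct a randomized constraint preconditioner that, with high probability, places all eigenvalues in $[1/2,1]$. The weights may be any nonnegative numbers, provided a lower bound $\epsilon>0$ for the eigenvalues of the normalized Schur complement is known. Consider $p$ pixels, $O(p)$ first-order differences, a fixed nonzero finitely supported point spread function, and $\epsilon\ge 1/p$. In exact arithmetic and up to logarithmic factors, the preconditioner is then built and applied in $O(p)$ operations if the blur is separable and its factors have simple zeros. The count is $O(p\epsilon^{-1/6})$ if the symbol is real and has nonzero gradient at its zeros, and in all cases the exponent of $1/\epsilon$ is below $1/2$. For invertible uniform averaging blurs of fixed width, the nearly linear count holds without any restriction on $\epsilon$.

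**AMS subject classifications:** 65F08, 65F10, 65T50, 68W20, 94A08

**Key words:** Image restoration, multiplicative half-quadratic regularization, constraint preconditioner, eigenvalue bounds, multilevel method, row sampling.

## 1. Introduction

An image $x\in\mathbb R^p$ is commonly recovered from blurred and noisy data $b$ by minimizing
$$
J(x)=\|Ax-b\|^2+\beta\sum_{i=1}^r\phi(g_i^Tx).
$$
Here $A$ is the blurring matrix, $\beta>0$, and the $g_i^T$ are the rows of a difference matrix $G$. Norms are Euclidean or spectral unless marked otherwise. A typical edge-preserving potential is
$$
\phi(t)=|t|-\alpha\log(1+|t|/\alpha),\qquad \alpha>0. \tag{1.1}
$$
The multiplicative half-quadratic technique [11] writes $\phi(t)=\min_s\{st^2/2+\psi(s)\}$ and minimizes instead
$$
\tilde J(x,z)=\|Ax-b\|^2+\beta\sum_{i=1}^r\Big(\frac{z_i}{2}\,\omega_i^2+\psi(z_i)\Big),\qquad \omega_i=g_i^Tx .
$$
Each Newton step for $\tilde J$ solves a linear system with the matrix
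$$
H=\begin{bmatrix}H_{11}&H_{12}\\ H_{21}&H_{22}\end{bmatrix}
=\begin{bmatrix}2A^TA+\beta G^T\operatorname{diag}(z)G&\beta G^T\operatorname{diag}(\omega)\\ \beta\operatorname{diag}(\omega)G&\beta\operatorname{diag}(\gamma)\end{bmatrix}. \tag{1.2}
$$
Differentiation gives $\gamma_i=\psi''(z_i)$, whereas the matrix printed in [5] has $\gamma_i=\psi''(z_i)/2$. Our theorems cover both. The Schur complement of $H_{22}$ is
$$
S=2(K+L),\qquad K=A^TA,\qquad L=\frac\beta2G^T\operatorname{diag}(w)G,\qquad w_i=z_i-\frac{\omega_i^2}{\gamma_i}. \tag{1.3}
$$
We scale the problem so that $\|A\|\le1$, and we assume that
$$
\gamma_i>0,\quad w_i\ge0\quad(1\le i\le r),\qquad K+L\succeq\epsilon I\quad\text{for a known }\epsilon\in(0,1]. \tag{1.4}
$$
The hypotheses of [5] give $w_i>0$ and $K+L\succ0$.

The difficulty lies in the spread of the weights $w_i$. For (1.1), with $\omega_i\neq0$, $\gamma_i=\psi''(z_i)$ and $z$ minimizing $\tilde J(x,\cdot)$, one has
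$$
z_i=\frac1{\alpha+|\omega_i|},\qquad w_i=\frac{\alpha}{(\alpha+|\omega_i|)^2}. \tag{1.5}
$$
Thus $w_i$ is about $1/\alpha$ in flat regions and about $\alpha$ at edges of unit height.

Bai, Huang, Ng and Yang [5] applied the preconditioned conjugate gradient (PCG) method with a constraint preconditioner $M$, obtained by replacing $H_{11}$ with $0$ or with $2A^TA+\beta\tau G^TG$. Their main theorem [5, Theorem 3.2] encloses the eigenvalues of $M^{-1}H$ in explicit intervals. The first choice is indefinite. For the second, the interval depends on the iterate and may contain zero. Other block preconditioners for half-quadratic Newton systems appear in [4, 12, 23].

Since $M=H$ has a perfect spectrum, an eigenvalue bound must be judged together with its cost. For nearest-neighbor differences and a fixed finitely supported point spread function (PSF), the best counts known to us that hold for all weights are as follows, with $\tilde O$ hiding logarithmic factors.

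- Fast-transform preconditioning, in the spirit of [5, 7], gives $\tilde O(p\sqrt{w_{\max}/w_{\min}})$.
- Preconditioning $S$ by $I+L$, with a fast Laplacian solver [14, 19], gives $\tilde O(p\epsilon^{-1/2})$.
- Nested dissection [15] gives $O(p^{3/2})$. Fast matrix multiplication lowers this exponent.

In this paper we construct, for periodic convolutions $A$, a randomized constraint preconditioner whose eigenvalue interval is $[1-\theta,1]$ for any prescribed $\theta\in(0,1/2]$, independently of $x$, $z$, $\beta$ and $p$ (Theorem 3.1). For $O(p)$ first-order differences, a fixed nonzero finitely supported PSF, $\theta=1/2$ and $\epsilon\ge1/p$, its construction and application have the following costs (Theorem 4.1).

| Symbol of the blur | Operations |
|---|---|
| separable, factors with simple zeros | $\tilde O(p)$ |
| real, with nonzero gradient at its zeros | $\tilde O(p\,\epsilon^{-1/6})$ |
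| arbitrary, with $\mu\geq1$ depending on the PSF | $\tilde O(p\,\epsilon^{-1/2+1/(3\mu)})$ |

These counts do not depend on the largest weight. For invertible uniform averaging blurs of fixed width, the count $\tilde O(p)$ holds for all nonnegative weights.

The construction first replaces $L$ by a Laplacian of bounded norm. It then runs a W-cycle whose coarse spaces are spanned by the frequencies at which the symbol is small. On each level the regularization term is sampled, and the sampled term is evaluated by a partial Fourier transform.

The closest work in method is that of Dereziński and Sidford [8]. They precondition recursively along a chain of increasingly regularized sketches, at a cost containing a term quadratic in the dimension. Sampling along such a chain occurs in [13], and estimating sampling probabilities by random projection is due to [18]. Chebyshev-stabilized W-cycles come from [3], coarse spaces adapted to the zeros of a symbol from [10], and the separation of blur from diffusion in a preconditioner from [21]. Fourier sums over curves of frequencies were studied in [22]. What we add is a way to combine these tools for a singular convolution and an arbitrarily weighted Laplacian, with the resulting bounds.

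Section 2 treats constraint preconditioners in general and revisits the choice made in [5]. Section 3 contains the new choice and the main theorem. Section 4 evaluates the cost for specific blurs, and Section 5 collects some final remarks.

## 2. The constraint preconditioning

For Hermitian matrices, we write $B\in[c_1,c_2]\,C$ when $c_1C\preceq B\preceq c_2C$. Given a symmetric positive definite $Z$, let
$$
M=\begin{bmatrix}M_{11}&H_{12}\\ H_{21}&H_{22}\end{bmatrix},\qquad M_{11}=Z^{-1}+H_{12}H_{22}^{-1}H_{21}. \tag{2.1}
$$
The next statement is essentially [5, Theorem 2.2].

**Theorem 2.1.** *The matrix $M$ is symmetric positive definite. The eigenvalues of $M^{-1}H$ are $1$, repeated $r$ times, and those of $ZS$. A solve with $M$ needs one product with each of $Z$, $G$ and $G^T$, and $O(p+r)$ further operations.*

*Proof.* With $V=\begin{bmatrix}I&0\\H_{22}^{-1}H_{21}&I\end{bmatrix}$ we have $H=V^T\operatorname{diag}(S,H_{22})V$ and $M=V^T\operatorname{diag}(Z^{-1},H_{22})V$. All assertions follow. ∎

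The block $M_{11}$ therefore never has to be formed. Before choosing $Z$, we examine the positive definite preconditioner of [5]. Let $G\ne0$ and $\tau\ge\max_iz_i$, and put
$$
v_i=w_i+\tau-z_i,\qquad \sigma^2=\sup_{u\ne0}\frac{\beta\|Gu\|^2}{2\|Au\|^2+\beta\|Gu\|^2}\le1 .
$$
The lower bound in [5, Theorem 3.2(b)] is $1-\theta_{\max}$, where
$$
\theta_{\max}=\frac{(\tau-\min_i z_i)\,\sigma^2\max\{1,\max_i z_i\}}{\min\{1,\min_i z_i\}\,\min\{1,\min_i v_i\}} .
$$
An elementary argument gives a bound that is never weaker and is always positive.

**Theorem 2.2.** *Assume (1.4) with all $w_i>0$, and let $M_{11}=2A^TA+\beta\tau G^TG$. Then the eigenvalues of $M^{-1}H$ lie in $[\lambda_*,1]$, where*
$$
\lambda_*=\min_i\frac{k+w_i}{k+v_i}\ge1-\theta_{\max},\qquad k=\sigma^{-2}-1 .
$$

*Proof.* The matrix $K_0=2K-k\beta G^TG$ is positive semidefinite, and
$$
S=K_0+\beta G^T\operatorname{diag}(k+w_i)G,\qquad Z^{-1}=K_0+\beta G^T\operatorname{diag}(k+v_i)G .
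$$
Since $v_i\ge w_i$, we get $S\in[\lambda_*,1]Z^{-1}$. Moreover,
$$
1-\lambda_*=\max_i\frac{(\tau-z_i)\sigma^2}{1-\sigma^2+\sigma^2v_i}\le\theta_{\max},
$$
because $1-\sigma^2+\sigma^2v_i\ge\min\{1,v_i\}$. ∎

No analysis of this preconditioner can give a uniform interval. Take nearest-neighbor differences and the weights (1.5). Let one difference have modulus at most $\alpha$, so that $\tau\ge1/(2\alpha)$, and let all differences at some pixel have modulus at least one. The coordinate vector $u$ of that pixel satisfies
$$
u^TSu\le2+4\alpha\beta,\qquad u^TZ^{-1}u\ge\beta\Big(\frac1{2\alpha}-1\Big).
$$
Hence, for fixed $\beta$, the smallest eigenvalue of $M^{-1}H$ tends to zero with $\alpha$.

For the new preconditioner it will suffice to reach a logarithmic condition number, in view of the following standard lemma.

**Lemma 2.1.** *Let $C\succ0$, $B\in[1/\kappa,1]C^{-1}$ and $k=\lceil\kappa\ln(1/\theta)\rceil$ with $0<\theta<1$. Then $Z=\sum_{i=0}^{k-1}(I-BC)^iB$ is symmetric and $Z\in[1-\theta,1]C^{-1}$.*

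*Proof.* Each summand is symmetric, $ZC=I-(I-BC)^k$, and the eigenvalues of $I-BC$ lie in $[0,1-1/\kappa]$. ∎

## 3. A multilevel choice

From now on the image has $p=n^2$ pixels, $n\ge2$, and $A$ is a periodic convolution. Thus $A=U\operatorname{diag}(a(\xi))U^*$ with $|a|\le1$, where
$$
U_{y,\xi}=n^{-1}e^{2\pi\mathrm i\,y\cdot\xi},\qquad y\in\{0,\dots,n-1\}^2,\quad \xi\in\Xi=\{0,1/n,\dots,1-1/n\}^2 .
$$
Each row of $G$ is assumed to have a bounded number of nonzero entries. We call $G$ *first order* if each row is the difference of two coordinate vectors, which need not belong to adjacent pixels. Put
$$
\ell=\begin{cases}\min\{1,\|L\|_\infty\},&G\text{ first order},\\ \|L\|_\infty,&\text{otherwise},\end{cases}
\qquad N=\frac{(p+r)(2+\ell)}{\epsilon},\qquad K_\epsilon=K+\epsilon I .
$$
The symbol $\tilde O$ hides a fixed power of $\log N$. We count exact operations on real numbers, including elementary functions, rounding and random draws.

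For each power of two $t\in[\sqrt\epsilon,1]$, let
$$
\Omega(t)=\{\xi\in\Xi:\ |a(\xi)|\le t\}.
$$
Suppose we are given a cover of $\Omega(t)$ by rectangles $Q$ of any orientation, with sides $l_Q$ and $l_Q'$. Define
$$
c(t)=\sum_Q\big[(1+nl_Q)(1+nl'_Q)+|\Omega(t)|\big],\qquad \nu=\frac{\sqrt\ell}{p}\,\max_t\frac{c(t)}{t}. \tag{3.1}
$$
The covers depend only on the blur and the image size. Since the unit square is always a cover, we may assume $c(t)\le5p$. In particular, $\nu\le5\sqrt{\ell/\epsilon}$.

Three lemmas prepare the main theorem. The first is a nonuniform fast Fourier transform of the kind developed in [2, 17].

**Lemma 3.1.** *Let $P$ be a set of $\tilde O(|\Omega(t)|)$ pixels, and let $0<\delta<1$ with $\log(1/\delta)=O(\log N)$. There is a matrix $\tilde U$ with $\|\tilde U-U_{P,\Omega(t)}\|\le\delta$ such that its construction, and a product with $\tilde U$ or $\tilde U^*$, take $\tilde O(c(t))$ operations.*

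*Proof.* Assign each frequency to one rectangle containing it, and treat the resulting blocks of columns separately. Consider a rectangle with corner $\xi_0$, orthonormal axes $e_1,e_2$ and sides $l_1,l_2$. We may assume $l_k\ge1/n$. Write $\xi=\xi_0+\zeta_1e_1+\zeta_2e_2$ with $\zeta_k\in[0,l_k]$, and put $y_k=y\cdot e_k+2n\in[0,4n]$. Up to unimodular row and column factors, the entries of the block are $n^{-1}e^{2\pi\mathrm i(y_1\zeta_1+y_2\zeta_2)}$.

Let $n_k$ be the least power of two not below $4nl_k$. The numbers $u_k=l_ky_k$ and $v_k=n_k\zeta_k/l_k$ lie in $[0,n_k]$. With braces denoting fractional parts,
$$
y_k\zeta_k=\frac{u_kv_k}{n_k}=\frac{\lfloor u_k\rfloor\lfloor v_k\rfloor}{n_k}+\{u_k\}\frac{v_k}{n_k}+\frac{\lfloor u_k\rfloor}{n_k}\{v_k\}.
$$
Each of the last two terms is a function of $y$ times a function of $\xi$, both with values in $[0,1]$. Replace the four corresponding exponentials by Taylor polynomials of degree $O(\log(p/\delta))$. Every entry then changes by at most $\delta/p$, so the whole matrix changes by at most $\delta$ in norm.

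The new block is a sum of $O(\log^4(p/\delta))$ matrices. Each is, up to diagonal factors, a selection with repetitions of rows and columns of the Fourier matrix of an $n_1\times n_2$ grid. It is applied by accumulating the input on that grid, performing one FFT and reading off the output. The same holds for its adjoint. This takes $\tilde O(n_1n_2+|P|+|\Omega(t)|)$ operations, and we sum over the rectangles. ∎

The second lemma is the multilevel construction.

**Lemma 3.2.** *Let $Y\in\mathbb R^{q\times p}$ have a bounded number of nonzero entries per row, with $q=O(r+p\log N)$ and $\|Y\|^2\le4\ell$. For an explicit $\kappa=O(\log N)$, one can construct, with probability at least $1-N^{-2}$, a real symmetric operator*
$$
B\in[1/\kappa,1]\,(K_\epsilon+Y^TY)^{-1}.
$$
*The construction and each product with $B$ take $\tilde O(r+p+\nu p)$ operations.*

*Proof.* If $\ell<\epsilon$, take $B=K_\epsilon^{-1}/5$ and $\kappa=5$. Assume now that $\ell\ge\epsilon$, and set
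$$
m=\big\lceil\log_2(2\sqrt{\ell/\epsilon})\big\rceil,\qquad \eta=\frac1{20m+1},\qquad \rho=\Big(\frac{1+\eta}{1-\eta}\Big)^5 .
$$
Then $1\le m=O(\log N)$ and $\rho^{2m}=(1+1/(10m))^{10m}\le e$. Let
$$
D=\operatorname{diag}\big((|a(\xi)|^2+\epsilon)^{1/2}\big),\qquad X=YUD^{-1},\qquad C_j=4^jI+X^*X\quad(0\le j\le m).
$$
Note that $\|X\|\le2^m$ and $K_\epsilon+Y^TY=UDC_0DU^*$.

Let $\Lambda$ be the least integer power of two not below $2\sqrt\ell/\eta$. For $j<m$, put $t_j=\min\{1,\Lambda2^{-j}\}$ and $\Omega_j=\Omega(t_j)$, and let $\Omega_m=\emptyset$. These sets decrease with $j$. Since $2^j<2\sqrt{\ell/\epsilon}$ for $j<m$, we have $t_j\ge\sqrt\epsilon$. Therefore
$$
2^jc(t_j)\le\Lambda\,c(t_j)/t_j=O(m\nu p). \tag{3.2}
$$

Define $\kappa_m=2$ and $\kappa_j=\rho^2(\kappa_{j+1}+1)$, so that $\kappa_j\le e(m+2)\le9m$. For $j=m,\dots,0$ we construct a Hermitian matrix
$$
Z_j\in[1/\kappa_j,1]\,C_j^{-1} \tag{3.3}
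$$
that is the direct sum of a block on the coordinates $\Omega_j$ and a multiple of the identity. We start with $Z_m=I/(2\cdot4^m)$. Suppose $Z_{j+1}$ has been constructed. From $C_j\preceq C_{j+1}\preceq4C_j$ we get
$$
Z_{j+1}\in[1/(4\kappa_{j+1}),1]\,C_j^{-1}. \tag{3.4}
$$

*Step 1: discarding frequencies.* The triangle inequality, applied to $(X'u,2^ju)$ and $(X''u,2^ju)$, shows that
$$
\|X'-X''\|\le\eta2^j\ \Longrightarrow\ 4^jI+X''^*X''\in[(1-\eta)^2,(1+\eta)^2]\,(4^jI+X'^*X'). \tag{3.5}
$$
Let $X_j$ be $X$ with the columns outside $\Omega_j$ set to zero. If $t_j=1$, then $X_j=X$. Otherwise $\|X-X_j\|\le\|Y\|/t_j\le\eta2^j$. Thus
$$
C_j':=4^jI+X_j^*X_j\in[(1-\eta)^2,(1+\eta)^2]\,C_j .
$$
If $\Omega_j$ is empty, put $\tilde X_j=0$ and go to Step 5.

*Step 2: estimating the importance of the rows.* Let $f_i^*$ be the $i$th row of $X_j$, and let $s_i=f_i^*C_j'^{-1}f_i$. Then
$$
\sum_is_i\le\operatorname{rank}X_j\le|\Omega_j| .
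$$
By (3.4) and Step 1, the eigenvalues of $Z_{j+1}C_j'$ lie in $[1/(40m),2]$. Hence, with $\hat X=\begin{bmatrix}X_j\\2^jI\end{bmatrix}$, the vectors $h_i=\hat XZ_{j+1}f_i$ satisfy
$$
(40m)^{-2}s_i\le\|h_i\|^2\le4s_i .
$$

Let $R$ be a normalized random sign matrix with $O(\log N)$ rows. We apply the Johnson–Lindenstrauss lemma [1] to the real and imaginary parts of the $h_i$. With probability at least $1-N^{-4}$, it gives $\frac12\|h_i\|^2\le\|Rh_i\|^2\le\frac32\|h_i\|^2$ for all $i$. Consequently
$$
\hat s_i:=2(40m)^2\|Rh_i\|^2\quad\text{satisfies}\quad s_i\le\hat s_i\le12(40m)^2s_i .
$$
The vectors $(Rh_i)^*$ are the rows of $X_jZ_{j+1}\hat X^*R^T$. They are computed with $O(\log N)$ products with $Z_{j+1}$ and $\tilde O(p+q)$ further operations.

*Step 3: sampling the rows.* Keep row $i$ of $X_j$, independently of the others, with probability
$$
\pi_i=\min\{1,\ 16\eta^{-2}(\hat s_i+1/q)\ln N\},
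$$
and divide it by $\sqrt{\pi_i}$. Call the resulting matrix $X_j'$, and let $\chi_i$ indicate that row $i$ is kept. With $d_i=C_j'^{-1/2}f_i$,
$$
C_j'^{-1/2}(X_j'^*X_j'-X_j^*X_j)C_j'^{-1/2}=\sum_i(\chi_i/\pi_i-1)\,d_id_i^* .
$$
The summands are independent and centered, and those with $\pi_i=1$ vanish. The others have norm at most $s_i/\pi_i\le\varsigma:=\eta^2/(16\ln N)$. Since $\sum_i d_id_i^*\preceq I$, the expected squares of the summands add up to at most $\varsigma I$.

By the matrix Bernstein inequality [20, Theorem 1.4], the sum has norm above $\eta$ with probability at most
$$
2p\exp\Big(-\frac{\eta^2/2}{\varsigma+\varsigma\eta/3}\Big)\le2pN^{-6}\le N^{-4}.
$$
Outside this event, $4^jI+X_j'^*X_j'\in[1-\eta,1+\eta]\,C_j'$.

The expected number of kept rows is at most
$$
q_j:=16\eta^{-2}\Big(1+\sum_i\hat s_i\Big)\ln N=\tilde O(|\Omega_j|).
$$
By the Chernoff bound, more than $2q_j$ rows are kept with probability at most $e^{-q_j/3}\le N^{-4}$.

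*Step 4: fast evaluation.* The kept rows of $Y$ involve a set $P$ of $\tilde O(|\Omega_j|)$ pixels. On the columns $\Omega_j$, the matrix $X_j'$ equals $Y_jU_{P,\Omega_j}D_{\Omega_j}^{-1}$, where $Y_j$ consists of the kept and rescaled rows of $Y$, restricted to $P$. Since $\pi_i\ge1/q$, we have $\|Y_j\|\le2\sqrt{q\ell}$.

Replace $U_{P,\Omega_j}$ by the matrix of Lemma 3.1 with $\delta=\eta\sqrt\epsilon/(2\sqrt{q\ell})$. This gives a matrix $\tilde X_j$ with $\|\tilde X_j-X_j'\|\le\eta$, to which (3.5) applies.

*Step 5: the recursion.* Let $E_j=(1+\eta)^{-5}(4^jI+\tilde X_j^*\tilde X_j)$. Steps 1, 3 and 4 give $E_j\in[1/\rho,1]\,C_j$. By (3.4), the eigenvalues of $Z_{j+1}E_j$ lie in $[\delta_j,1]$, where $\delta_j=1/(4\rho\kappa_{j+1})$. Define
$$
Z_j=\frac{4}{\rho(1+\delta_j)^2}\Big((1+\delta_j)Z_{j+1}-Z_{j+1}E_jZ_{j+1}\Big). \tag{3.6}
$$
This matrix is Hermitian and has the required direct sum structure. We have $\rho Z_jE_j=f(Z_{j+1}E_j)$ for the polynomial
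$$
f(s)=\frac{4s(1+\delta_j-s)}{(1+\delta_j)^2},
$$
which maps $[\delta_j,1]$ into $[4\delta_j/(1+\delta_j)^2,1]$. Since $E_j^{-1}\in[1,\rho]\,C_j^{-1}$ and
$$
\frac{\rho(1+\delta_j)^2}{4\delta_j}=\rho\Big(\rho\kappa_{j+1}+\frac12+\frac{\delta_j}4\Big)\le\kappa_j,
$$
the inclusion (3.3) follows.

*Step 6: the cost.* Let $T_j$ be the cost of a product with the block of $Z_j$ on $\Omega_j$. It is zero if $\Omega_j$ is empty. Formula (3.6) uses $Z_{j+1}$ twice and $E_j$ once, on vectors supported in $\Omega_j$. Hence
$$
T_j\le2T_{j+1}+\tilde O(c(t_j)),
$$
and (3.2) yields $T_j=\tilde O(\nu p)$ for every $j$. By Step 2, the whole construction costs $\tilde O(p+q+\nu p)$. It fails with probability at most $3mN^{-4}\le N^{-2}$.

Finally, take $B=\operatorname{Re}(UD^{-1}Z_0D^{-1}U^*)$ and $\kappa=9m$. Taking real parts preserves the bounds, because $K_\epsilon+Y^TY$ is real. ∎

The third lemma removes the large weights. It trades $L$ for a matrix of norm at most one.

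**Lemma 3.3.** *Let $T=(I+L)^{-1}$ and $F=I-T$, and let $\tilde T\in[1-\sqrt\epsilon/2,\,1]\,T$. Then*
$$
\tilde T+\tilde T(K_\epsilon+F)^{-1}\tilde T\in[1/3,6]\,(K_\epsilon+L)^{-1}.
$$

*Proof.* Put $W=(K_\epsilon+F)^{-1}$. Computing the leading block of the inverse of $\begin{bmatrix}I+L&-I\\-I&I+K_\epsilon\end{bmatrix}$ by each of the two Schur complements gives
$$
T+TWT=\big(L+K_\epsilon(I+K_\epsilon)^{-1}\big)^{-1}\in[1,3]\,(K_\epsilon+L)^{-1}, \tag{3.7}
$$
where we used $K_\epsilon\preceq2I$.

For a vector $u$, let
$$
s_0=\|T^{1/2}u\|,\qquad s_1=\|W^{1/2}Tu\|,\qquad s_2=\|W^{1/2}\tilde Tu\| .
$$
From $W\preceq I/\epsilon$ and $T\preceq I$ we obtain $|s_1-s_2|\le s_0/2$. Also $s_0^2/2\le u^T\tilde Tu\le s_0^2$. Therefore
$$
u^T\tilde Tu+s_2^2\le\tfrac32s_0^2+2s_1^2\le2(s_0^2+s_1^2),
$$
$$
s_0^2+s_1^2\le\tfrac32s_0^2+2s_2^2\le3(u^T\tilde Tu+s_2^2).
$$
Thus $\tilde T+\tilde TW\tilde T\in[1/3,2](T+TWT)$, and (3.7) finishes the proof. ∎

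We also use two published results. Both concern the Laplacian $\mathcal L$ of a connected graph $(\mathcal V,\mathcal E)$ with arbitrary positive edge weights.

**(G1)** [9, Theorem 2.2]. Let $k$ vertices be chosen, and let $0<\delta<1$. With probability at least $1-\delta$, in $O(|\mathcal E|\operatorname{polylog}(|\mathcal V|/\delta))$ operations, one obtains a Laplacian that has $O(k\log(|\mathcal V|/\delta))$ nonzero entries and lies in $[1/2,2]$ times the Schur complement of $\mathcal L$ onto those vertices.

**(G2)** [14, Theorem 3.1]. One can compute a Cholesky factorization of a matrix that lies in $[1/2,3/2]\,\mathcal L$ with probability at least $1-2|\mathcal V|^{-3}$. The expected work and the expected number of nonzero entries of the factor are $O(|\mathcal E|\log^3|\mathcal V|)$.

We can now state the main result.

**Theorem 3.1.** *Let $A$ be a periodic convolution on $n\times n$ images with $\|A\|\le1$, and let $G$ have a bounded number of nonzero entries per row. Let $H$ satisfy (1.4), let $\nu$ be defined by (3.1) from given covers, and let $0<\theta\le1/2$. There is a randomized construction of a constraint preconditioner (2.1) with the following properties.*

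*(a) With probability at least $1-1/p$, the matrix $M$ is symmetric positive definite, and $M^{-1}H$ has the eigenvalue $1$ with multiplicity at least $r$ and all its eigenvalues in*
$$
[\,1-\theta,\ 1\,].
$$

*(b) The expected cost of the construction is $\tilde O(r+p+\nu p)$. That of a solve with $M$ is $\tilde O\big((r+p+\nu p)\log(1/\theta)\big)$.*

*Proof.* A run of (G1) or of Lemma 3.2 that exceeds its bounds is stopped and counted as a failure. We first construct a symmetric operator
$$
B_0\in[1/(72\kappa),1]\,(K_\epsilon+L)^{-1}, \tag{3.8}
$$
with $\kappa$ as in Lemma 3.2.

If $\ell=\|L\|_\infty$, apply Lemma 3.2 to $Y=\sqrt{\beta/2}\,\operatorname{diag}(\sqrt{w_i})\,G$. Here $Y^TY=L$ and $\|Y\|^2\le\ell$, so we may take $B_0=B$.

Otherwise $G$ is first order, $\ell=1$, and $L$ is a graph Laplacian. Attach a new vertex to each pixel by an edge of weight one. The enlarged graph has the Laplacian $\begin{bmatrix}I+L&-I\\-I&I\end{bmatrix}$, whose Schur complement onto the new vertices is exactly $F=I-(I+L)^{-1}$.

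Apply (G1) with $\delta=N^{-3}$ to each connected component, and let $Y$ be the weighted incidence matrix of the output. With probability at least $1-N^{-2}$, the matrix $Y$ has $O(p\log N)$ rows, each with two nonzero entries, and $Y^TY\in[1/2,2]\,F$. In particular $\|Y\|^2\le2$. Lemma 3.2 now provides
$$
B\in[1/(2\kappa),2]\,(K_\epsilon+F)^{-1}.
$$

Next, return to the graph of $L$ and join one new vertex to all pixels by edges of weight one. Apply (G2) to this connected graph. The leading $p\times p$ block of the output lies in $[1/2,3/2](I+L)$. Its inverse is applied to $u$ by solving the factored singular system with right-hand side $(u,-\mathbf 1^Tu)$ and subtracting the last entry of the solution from the others. Half of this inverse lies in $[1/3,1]\,T$. Lemma 2.1 then gives $\tilde T\in[1-\sqrt\epsilon/2,1]\,T$, at a cost of $\tilde O(p+r)$ per product. By Lemma 3.3, the operator
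$$
B_0=\tfrac1{12}(\tilde T+\tilde TB\tilde T)
$$
satisfies (3.8).

In both cases, (1.4) gives $K_\epsilon+L\in[1/2,1]\,S$, so that $B_0/2\in[1/(144\kappa),1]\,S^{-1}$. Lemma 2.1 yields $Z\in[1-\theta,1]\,S^{-1}$, using $O(\kappa\log(1/\theta))$ products with $B_0$ and $S$. Theorem 2.1 now gives the eigenvalue bounds and the cost. The total failure probability is at most $2N^{-2}+2(p+1)^{-3}\le1/p$. ∎

With $\theta=1/2$, PCG therefore reduces the error in the $H$-norm by the factor $2(3-2\sqrt2)^k$ in $k$ steps, for every iterate satisfying (1.4).

We remark that the theorem extends to reflective boundary conditions [16] when the PSF is even in each variable. Let $\Pi$ be the isometric even extension to a $2n\times2n$ image. Let $\hat K$ belong to the periodic blur on that grid, and let $\hat L$ consist of four mirrored copies of $L$. Then $\hat K\Pi=\Pi K$ and $\hat L\Pi=\Pi L$, whence
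$$
\Pi^T(\hat K+\epsilon I+\hat L)^{-1}\Pi=(K_\epsilon+L)^{-1}.
$$
The construction of (3.8) did not use the last condition in (1.4). We may thus carry it out on the larger grid and compress it with $\Pi$. In this case $\nu$ refers to the larger grid.

## 4. Specific blurs

In this section $G$ is first order, so that $\ell\le1$, and the PSF is fixed, nonzero and finitely supported. Its symbol $a$ is a trigonometric polynomial of period one in each variable, with $|a|\le1$. Constants may depend on the PSF, but not on $n$, $\beta$ or the weights.

An admissible $\epsilon$ is easy to find. Suppose that the entries of the PSF sum to one, that its support fits in the image, and that $G$ consists of the nearest-neighbor differences. Each pixel $y$ is within a bounded distance of a pixel $y'$ whose blurring window does not cross the border. For any $u$, the number $u_y-(Au)_{y'}$ is then a bounded combination of differences near $y$. Squaring and summing gives
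$$
\|u\|^2=O(\|Au\|^2+\|Gu\|^2).
$$
For positive weights we may therefore take $\epsilon$ to be a constant multiple of $\min\{1,\beta w_{\min}\}$. Since $\ell=O(\min\{1,\beta w_{\max}\})$, the trivial cover already gives
$$
\nu=O\Big(\min\big\{\epsilon^{-1/2},\sqrt{w_{\max}/w_{\min}}\big\}\Big).
$$
Up to logarithms, the cost in Theorem 3.1 is thus never above the two iterative counts quoted in Section 1. Better covers reduce it.

**Theorem 4.1.** *The covers in (3.1) can be chosen so that the following estimates hold.*

*(a) Let $a(\xi)=a_1(\xi_1)a_2(\xi_2)$, where the real zeros of $a_1$ and $a_2$ are simple. Then*
$$
\nu=O\big((1+(p\epsilon)^{-1/2})\log^2(2/\epsilon)\big).
$$
*Suppose in addition that $|a_k(j/n)|\ge1/(hn)$ for all $j$ and $k$, with $h\ge1$. Then $\epsilon=(hn)^{-4}$ is admissible for all nonnegative weights, and $\nu=O(h^2\log^2(hn))$.*

*(b) Let $|a(\xi)|\ge c_0\operatorname{dist}(\xi,\Sigma)^\mu$ on $[0,1]^2$, where $c_0>0$, $\mu\ge1$, and $\Sigma$ is the union of the images of finitely many $C^2$ maps $[0,1]\to\mathbb R^2$. Then*
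$$
\nu=O\big(\epsilon^{-1/2+1/(3\mu)}+p^{-1/3}\epsilon^{-1/2}\big).
$$
*If $\Sigma$ consists of line segments and points, then $\nu=O\big(\epsilon^{-1/2+1/(2\mu)}+(p\epsilon)^{-1/2}\big)$.*

*Proof.* (a) We may normalize so that $|a_1|,|a_2|\le1$; this changes $h$ by at most a constant factor. Because the zeros are simple, the set $\{|a_k|\le s\}\cap[0,1]$ lies in $O(1)$ intervals of length $O(s)$.

Let $t=2^{-m}$ and $\xi\in\Omega(t)$. Take the largest integer $i\in[0,m]$ with $|a_1(\xi_1)|\le2^{-i}$. Then $|a_2(\xi_2)|\le2^{i+1}t$, so
$$
\Omega(t)\subset\bigcup_{i=0}^m\{|a_1|\le2^{-i}\}\times\{|a_2|\le2^{i+1}t\}. \tag{4.1}
$$
This yields a cover by $O(m+1)$ axis-parallel rectangles with sides $l=O(2^{-i})$ and $l'=O(2^it)$. Each has $(1+nl)(1+nl')=O(n+pt)$ and contains at most that many grid points. Hence $c(t)=O((m+1)^2(n+pt))$, which gives the first estimate.

Under the additional hypothesis, $K\succeq(hn)^{-4}I$. A product set in (4.1) can then meet $\Xi$ only if both $2^{-i}$ and $2^{i+1}t$ are at least a constant multiple of $1/(hn)$. We keep only the rectangles that belong to such sets. For these, $(1+nl)(1+nl')=O(h^2pt)$, and so $c(t)=O((m+1)^2h^2pt)$.

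(b) Put $\delta=t^{1/\mu}+1/n\le2$. The set $\Omega(t)$ lies within distance $O(\delta)$ of $\Sigma$, and hence in $O(1/\delta)$ discs of radius $O(\delta)$. Since $n\delta\ge1$, it has $O(p\delta)$ points.

Divide the parameter interval of each arc into $\lceil\delta^{-1/3}\rceil$ equal parts. By Taylor's formula, each piece of the arc lies within $O(\delta^{2/3})$ of a segment of length $O(\delta^{1/3})$. Its $O(\delta)$-neighborhood therefore fits in a rectangle with sides $O(\delta^{1/3})$ and $O(\delta^{2/3})$. Each such rectangle contributes $O(p\delta)$ to $c(t)$. Thus
$$
c(t)=O(p\delta^{2/3})=O\big(p\,t^{2/(3\mu)}+p^{2/3}\big).
$$
For a segment or a point, one rectangle with sides $O(1)$ and $O(\delta)$ suffices, and $c(t)=O(p\delta)$. Dividing by $pt$ and using $t\ge\sqrt\epsilon$ completes the proof. ∎

The hypothesis of (b) holds, with some $\mu$, for every PSF considered in this section. If $a$ has no zeros, take a single point for $\Sigma$. Otherwise let $\Sigma$ be the zero set of $a$ in $[-1,2]^2$. This is a compact semianalytic set of dimension at most one, so the uniformization theorem represents it as a finite union of analytic arcs and points. The Łojasiewicz inequality for $|a|^2$ supplies the lower bound. Both results are in [6]. If $a$ is real and $\nabla a\ne0$ at its zeros, the implicit function theorem gives $\mu=1$.

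For $\epsilon\ge1/p$, the second terms in (b) are dominated by the first, and $(p\epsilon)^{-1/2}\le1$ in (a). This proves the table in Section 1. For instance, at $\epsilon=1/p$ the first two rows give $\tilde O(p)$ and $\tilde O(p^{7/6})$, whereas preconditioning by $I+L$ gives $\tilde O(p^{3/2})$.

We close with two examples in which the dependence on the weights disappears. In both we take $r=O(p)$.

*Uniform averaging.* For the mean over a $d\times d$ window,
$$
|a_k(s)|=\frac{|\sin(\pi ds)|}{d\,|\sin(\pi s)|},
$$
and all zeros are simple. The matrix $A$ is invertible exactly when $\gcd(d,n)=1$. In that case $|a_k(j/n)|\ge1/(dn)$ for all $j$, so Theorem 4.1(a) applies with $h=d$. The interval $[1/2,1]$ is then attained in $O(p\operatorname{polylog}p)$ operations for all $\beta>0$ and all nonnegative weights.

*The Gaussian blur of [5].* The $7\times7$ PSF $e^{-2(i/3)^2-2(j/3)^2}$ is separable. With $q=e^{-2/9}$ and $y=\cos2\pi s$, each factor $a_k(s)$ is proportional to
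$$
8q^9y^3+4q^4y^2+(2q-6q^9)y+1-2q^4 .
$$
The discriminant of this cubic is an integer polynomial in $q$ with lowest term $64q^{10}$. It does not vanish, because $q$ is transcendental. For the same reason $a_k$ has no rational zero, since at rational $s$ the expression is a nonzero polynomial in $q$ with algebraic coefficients. In particular $\sin2\pi s\ne0$ at the zeros of $a_k$, and these zeros are simple.

The first estimate of Theorem 4.1(a) therefore applies for every $n$. Moreover, each zero $s_0$ is irrational, so Weyl's equidistribution theorem gives $\operatorname{dist}(ns_0,\mathbb Z)\ge1/\log n$ for all $n$ outside a set of density zero. For those $n$ we may take $h=O(\log n)$, and the cost is again $O(p\operatorname{polylog}p)$ for all nonnegative weights.

## 5. Concluding remarks

For periodic blurs, a multilevel choice of the leading block replaces the iterate-dependent eigenvalue interval of [5] by the interval $[1-\theta,1]$, with high probability. For first-order differences and a fixed finitely supported PSF, its cost is nearly linear for separable blurs with simple zeros when $\epsilon\ge1/p$. In the same range it improves the exponent of the count $\tilde O(p\epsilon^{-1/2})$ for every nonzero PSF.

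These results are asymptotic and assume exact arithmetic. The powers of the logarithm are large, the constants depend on the PSF, and no numerical experiments have been carried out. The bounds concern each Newton equation and not the number of Newton steps. We leave open whether the exponent $1/6$ for curved zero sets can be lowered, and whether the same counts hold under zero boundary conditions.
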